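\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\title{A short proof of the Frank-and-Wolfe theorem\\ for Motzkin sets and of its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018 Mart\'inez-Legaz, Noll and Sosa, completing a result of Kummer, showed that three properties of the sum $F=K+D$ of a compact set and a closed convex cone are equivalent: quadratic functions attain their finite infima on $F$, the cone $D$ is polyhedral, and $F$ has no flat asymptotes. We give a short proof which uses only compactness, separation and the Minkowski--Weyl theorem. The classical Frank-and-Wolfe theorem is not assumed, and comes out as a special case.

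\medskip
\noindent\textbf{Keywords.} Quadratic programming --- Frank-and-Wolfe theorem --- Motzkin sets --- flat asymptotes --- polyhedral cones
\end{abstract}

\section{Introduction}

By the theorem of Frank and Wolfe \cite{FW,BO}, the infimum of a quadratic function over a convex polyhedron is attained whenever it is finite. Kummer \cite{Ku} showed that the polyhedron may be replaced by any sum $K+D$ of a compact set and a polyhedral cone. The main result of Mart\'inez-Legaz, Noll and Sosa \cite[Thm.~2]{MNS} adds that no other closed convex cone $D$ will do, and that the sets $K+D$ with this property are exactly those without flat asymptotes. The purpose of this note is to simplify the proof of that characterization.

In \cite{MNS} attainment is proved by minimizing first over $D$, by means of the classical theorem, and then over $K$. This requires continuity of the value function of a parametric quadratic program. To obtain it, the authors compute the domain of the value function, show by Kuhn--Tucker conditions that this domain is polyhedral, and apply a semicontinuity theorem for concave functions on polyhedra. Kummer's result also follows from a recent lemma of Lee, Li and Pham \cite[Lemma~3.2]{LLP}, whose proof is again parametric and uses the classical theorem, Kuhn--Tucker systems and piecewise affine selections. For the converse, \cite{MNS} quotes Mirkil's theorem on planar projections of cones \cite{Mi} and a cancellation law from \cite{IMT}.

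We assume none of these results. For attainment we discard generators of $D$ as long as this leaves the infimum unchanged, and find that the objective is coercive on what remains. No value function appears. For the converse we show that the absence of asymptotes passes from $K+D$ to $D$, and from $D$ to its projections, so that a direct induction on the dimension applies.

Section~\ref{sec:FW} recalls the definitions, and section~\ref{sec:cones} treats cones. The characterization is proved in section~\ref{sec:Motzkin}. The sources of the individual ideas are given in remarks after the proofs. Section~\ref{sec:restricted}, which is independent of the main result, gives a shorter proof of the second characterization in \cite{MNS}, concerning quasi-convex objectives.

\section*{Notations}

Quadratic functions are written as $q(x)=\frac12x^\T Ax+b^\T x+c$ with $A$ symmetric. We write $\dist(X,Y)$ for the infimum of the Euclidean distances between points of $X$ and points of $Y$. The recession cone $0^+F$ consists of all $u$ with $F+tu\subset F$ for every $t\ge0$. Convex cones contain the origin, and $\cone(G)$ is the set of nonnegative linear combinations of elements of $G$, with $\cone(\emptyset)=\{0\}$. Two textbook facts are used in the proof of the main result.

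\begin{itemize}
\item \emph{Minkowski--Weyl} \cite[Thm.~19.1]{Ro}. A cone is of the form $\cone(G)$ with $G$ finite if and only if it is the solution set of finitely many inequalities $a_i^\T x\ge0$. Such cones are called \emph{polyhedral}. In particular they are closed.
\item \emph{Separation} \cite[Thm.~11.3]{Ro}. If $B\subset\R^n$ is nonempty and convex and $0\notin B$, then there is $a\ne0$ with $a^\T x\ge0$ for all $x\in B$.
\end{itemize}

\section{Frank-and-Wolfe sets and asymptotes}
\label{sec:FW}

The terminology is that of \cite{MNS}. Flat asymptotes were introduced by Klee \cite{Kl60}.

\begin{definition}
Let $F\subset\R^n$ be nonempty. We call $F$ a \emph{FW-set} if $\inf_Fq$ is attained for each quadratic $q$ for which it is finite. An \emph{$f$-asymptote} of $F$ is an affine manifold $M$ which is disjoint from $F$ although $\dist(F,M)=0$.
\end{definition}

Since points are affine manifolds, a set without $f$-asymptotes is closed.

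\begin{proposition}
\label{easy}
A FW-set has no $f$-asymptotes.
\end{proposition}

\begin{proof}
We argue as in \cite[Prop.~2]{MNS}. If $\dist(F,M)=0$, the quadratic function $\dist(\cdot,M)^2$ has infimum $0$ on $F$, and a minimizer lies in $F\cap M$.
\end{proof}

\section{Cones without asymptotes}
\label{sec:cones}

\begin{proposition}
\label{cones}
A convex cone $D\subset\R^n$ without $f$-asymptotes is polyhedral.
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Fix a unit vector $d\in D$, and let $P$ be the orthogonal projection onto $d^\perp$. If $M\subset d^\perp$ were an $f$-asymptote of $P(D)$, then $M+\R d$ would be one of $D$, since it misses $D$ and $\dist(D,M+\R d)=\dist(P(D),M)$. So by induction $P(D)$ is generated by finitely many vectors $Pg_1,\dots,Pg_m$ with $g_j\in D$. The cone $C_d=\cone\{d,g_1,\dots,g_m\}$ then satisfies
\[
d\in C_d\subset D\subset C_d+\R d .
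\]
Describe $C_d$ by finitely many inequalities $a_i^\T x\ge0$. Those with $a_i^\T d=0$ hold on $C_d+\R d$, hence on $D$. The others are strict at $d$, hence hold on an open neighborhood $U_d$ of $d$. Therefore $D\cap U_d\subset C_d$.

As $D$ is closed, its unit vectors form a compact set, which is covered by finitely many $U_d$. The generators of the corresponding cones $C_d$ together generate $D$.
\end{proof}

\begin{remark}
This is a weak form of the theorem of Mirkil \cite{Mi}, who requires of a closed convex cone only that its two-dimensional projections be closed. Establishing polyhedrality locally is an idea of Mirkil and Klee \cite{Mi,Kl59}; see \cite{Za} for a summary of their arguments. The weak form is all that is needed below, and its proof involves neither extreme rays nor a reduction to pointed cones.
\end{remark}

\section{Motzkin sets}
\label{sec:Motzkin}

\begin{definition}
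A \emph{Motzkin set} is a sum $F=K+D$ in $\R^n$ of a nonempty compact set $K$, not necessarily convex, and a closed convex cone $D$.
\end{definition}

Here necessarily $D=0^+F$. The inclusion $D\subset0^+F$ is clear. Conversely, given $u\in0^+F$ and $x\in F$, write $x+ku=y_k+z_k$ with $y_k\in K$, $z_k\in D$ for $k=1,2,\dots$. Then $u=\lim z_k/k\in D$.

The following lemma will serve to remove the compact summand.

\begin{lemma}
\label{cancel}
Let $K\subset\R^n$ be nonempty and compact, and let $B\subset\R^n$ be convex. If $K\subset K+B$, then $0\in B$.
\end{lemma}

\begin{proof}
Clearly $B\neq\emptyset$, which settles the case $n=0$. We proceed by induction. If $0\notin B$, choose $a\ne0$ with $a^\T x\ge0$ on $B$, and put $H=a^\perp$. Translating $K$, we may assume $\min_{x\in K}a^\T x=0$. Now $a^\T x\geq0$ on both $K$ and $B$, so the sum of a point of $K$ and a point of $B$ lies in $H$ only if both points do. Hence
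\[
\emptyset\ne K\cap H\subset(K\cap H)+(B\cap H),
\]
and the induction hypothesis in $H$ gives $0\in B$, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Thm.~2]{MNS}}]
\label{main}
For a Motzkin set $F=K+D$ the following conditions are equivalent:
\begin{enumerate}
\item[\rm(1)] $F$ is a FW-set.
\item[\rm(2)] The cone $D=0^+F$ is polyhedral.
\item[\rm(3)] $F$ has no $f$-asymptotes.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (3) is Proposition~\ref{easy}.

\medskip
(3) $\Rightarrow$ (2). Let $M$ be an affine manifold with $\dist(D,M)=0$. For each $x\in K$ we have $x+D\subset F$, so $\dist(F,x+M)=0$, and by (3) the manifold $x+M$ meets $K+D$. This says that
\[
K\subset K+(D-M).
\]
Lemma~\ref{cancel} gives $0\in D-M$, that is, $M$ meets $D$. Thus $D$ has no $f$-asymptotes, and it is polyhedral by Proposition~\ref{cones}.

\medskip
(2) $\Rightarrow$ (1). Let $q(x)=\frac12x^\T Ax+b^\T x+c$ have finite infimum $\gamma$ on $F$. By (2) there are cones $C=\cone\{g_1,\dots,g_m\}\subset D$ with $\inf_{K+C}q=\gamma$. Choose one with $m\ge0$ as small as possible. We claim that
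\begin{equation}
\label{pos}
d^\T Ad>0\qquad\text{for all }d\in C\setminus\{0\}.
\end{equation}

Suppose that $d^\T Ad\le0$ for some $d=\sum\mu_ig_i\ne0$ with $\mu_i\ge0$. Let $C_j$ be the cone generated by the $g_i$ with $i\ne j$. Given a point $x=y+\sum\lambda_ig_i$ of $K+C$, where $y\in K$ and $\lambda_i\ge0$, put
\[
t=\min\{\lambda_i/\mu_i:\mu_i>0\},\qquad x'=x-td=y+\sum(\lambda_i-t\mu_i)g_i .
\]
Then $x'\in K+C_j$ for an index $j$ at which the minimum occurs. On $[0,\infty)$ the function $s\mapsto q(x'+sd)$ is concave and bounded below by $\gamma$, hence nondecreasing. Therefore $q(x')\le q(x)$. It follows that $q$ has infimum $\gamma$ on the union of the finitely many sets $K+C_j$, and so on one of them. This contradicts the choice of $m$ and proves \eqref{pos}.

The set $K$ and the set of unit vectors of $C$ are compact. So \eqref{pos} provides $\varepsilon,\beta>0$ such that, for all $y\in K$ and $z\in C$,
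\[
q(y+z)=q(y)+(Ay+b)^\T z+\tfrac12z^\T Az\ \ge\ \varepsilon\|z\|^2-\beta(1+\|z\|).
\]
Thus the continuous function $(y,z)\mapsto q(y+z)$ has compact sub-level sets on the closed set $K\times C$, and it attains its infimum $\gamma$.
\end{proof}

\begin{remark}
Every nonempty convex polyhedron is the sum of a polytope and a polyhedral cone, so the argument for (2) $\Rightarrow$ (1) also proves the classical Frank-and-Wolfe theorem.
\end{remark}

\begin{remark}
The implication (2) $\Rightarrow$ (1) is Kummer's \cite{Ku}. Retreating along a recession direction without increasing the objective is a familiar device for polyhedra, cf.\ \cite{FW,BO,Pl}. The ratio test defining $t$ is the one from Carath\'eodory's theorem. The argument closest to ours is part 1) of the proof of \cite[Lemma~3]{MNS}, where the two are combined to find the domain of the value function. The simplification comes from choosing $d$ in terms of $A$ and $C$ alone. One direction then serves all $y\in K$ at once, so the step can be carried out on $K+C$ itself, where it gives attainment directly. Our comparison is with the proofs in \cite{MNS,LLP}. We have not seen the text of \cite{Ku}, nor that of its mixed-integer extension by Bank and Mandel, which is quoted in \cite[Thm.~4.2]{DS}.
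\end{remark}

\begin{remark}
Lemma~\ref{cancel} is a form of the order cancellation law, see \cite{IMT}, which for closed $B$ goes back to R{\aa}dstr\"om \cite{Ra}. The proof given here is the standard technique of repeated separation. The idea of using cancellation to remove $K$ is taken from \cite{MNS}, where it is applied to the projections of $D$ instead of to $D-M$.
\end{remark}

\section{Restricted classes of objective functions}
\label{sec:restricted}

The other characterization in \cite{MNS}, which builds on \cite{JCA,Kl60}, is proved there by an induction that removes one direction of constancy of the objective at a time. We keep their argument that a polynomial bounded on a ray is constant on it, but remove all these directions at once.

\begin{theorem}[{\cite[Thm.~1]{MNS}}]
For a nonempty convex set $F\subset\R^n$ the following conditions are equivalent:
\begin{enumerate}
\item[\rm(1)] Finite infima over $F$ are attained by all polynomials having a nonempty convex sub-level set on $F$.
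\item[\rm(2)] Finite infima over $F$ are attained by all quadratics which are quasi-convex on $F$.
\item[\rm(3)] Finite infima over $F$ are attained by all quadratics which are convex on $F$.
\item[\rm(4)] $F$ has no $f$-asymptotes.
\item[\rm(5)] All affine images of $F$ are closed.
\item[\rm(6)] All orthogonal projections of $F$ are closed.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (1) $\Rightarrow$ (2) $\Rightarrow$ (3) and (5) $\Rightarrow$ (6) are trivial. For (3) $\Rightarrow$ (5), given $T$ affine and $y\in\overline{T(F)}$, minimize $\|Tx-y\|^2$ over $F$. For (4) $\Leftrightarrow$ (6), note that the affine manifolds are the sets $P^{-1}(y)$ with $P$ an orthogonal projection and $y$ in its range, and that $P^{-1}(y)$ is an $f$-asymptote of $F$ exactly when $y\in\overline{P(F)}\setminus P(F)$.

It remains to prove (6) $\Rightarrow$ (1). Translating $F$ and working in its affine hull, we may assume that $F$ has interior points. Let the polynomial $f$ be bounded below on $F$, and let $S=\{x\in F:f(x)\le\alpha\}$ be nonempty and convex. If $\alpha=\inf_Ff$ we are done. Otherwise $S$ has interior points, because the interior of $F$ is dense in $F$.

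Let $L$ be the subspace of all $d$ for which $d^\T\nabla f$ vanishes identically, and let $P$ be the orthogonal projection onto $L^\perp$. Then $f=f\circ P$, so
\[
P(S)=\{y\in P(F):f(y)\le\alpha\}.
\]
This set is convex, it is closed by (6), and $f$ is bounded on it. If it were unbounded, it would have a recession direction $d\in L^\perp\setminus\{0\}$, as does every unbounded closed convex subset of $L^\perp$ \cite[Thm.~8.4]{Ro}. For $x\in S$ the polynomial $t\mapsto f(x+td)=f(Px+td)$ would be bounded on $[0,\infty)$, hence constant. So the polynomial $d^\T\nabla f$ would vanish on $S$, and therefore everywhere, contradicting $d\notin L$. Thus $P(S)$ is compact, and $f(S)=f(P(S))$ has a least element, which is $\inf_Ff$.
\end{proof}

\end{document}
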